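# An amortized half-space method for Lipschitz monotone variational inequalities on nonsmooth level sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a monotone, $L$-Lipschitz variational inequality on the part of a level set $\{c\le0\}$ that lies in a ball of radius $D$ in a Hilbert space. The convex function $c$ is Lipschitz on the doubled ball and is known only through values and subgradients. Neither differentiability nor a constraint qualification is assumed. Our method reaches Minty gap $\varepsilon$ and constraint violation $\delta$ with $O(LD^2/\varepsilon)$ operator evaluations, the order needed even without a functional constraint. The whole run uses at most a squared logarithm times $n_\delta$ subgradient half-spaces. Here $n_\delta$ is an explicit function of given bounds on the smoothness of $c$ along subspaces of finite codimension. In infinite dimensions, every deterministic method needs order $n_\delta$ queries in the worst case merely to find a $\delta$-feasible point. Thus the costs of the operator and of the constraint separate. Only oracle calls are counted; the auxiliary problems are finite-dimensional convex programs.

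**MSC:** 47J20; 90C25; 90C33; 90C60

**Keywords:** variational inequalities; level set; half-spaces; nonsmooth constraint; oracle complexity; convergence rate

## 1 Introduction

Throughout, $H$ denotes a real Hilbert space and $f:H\to H$ a monotone mapping with Lipschitz constant $L$. For a closed convex set $C$, the problem $\mathrm{VI}(C,f)$ asks for $x^*\in C$ with

$$\langle f(x^*),x-x^*\rangle\ge0,\qquad\forall x\in C.\tag{1.1}$$

If the metric projection $P_C$ is available, one can use Korpelevich's extragradient method [2] or Tseng's variant [3],

$$y_j=P_C(x_j-\beta f(x_j)),\qquad x_{j+1}=y_j-\beta\big(f(y_j)-f(x_j)\big).\tag{1.2}$$

Methods of this kind have ergodic rate $O(1/n)$; see [4].

For a level set $C=\{x:c(x)\le0\}$ of a convex function, one usually has only the half-spaces given by the subgradient inequality. Fukushima [5] used them in place of $C$. Censor, Gibali and Reich [6] replaced one projection of the extragradient method by a half-space projection. He and Wu [1] replaced both and kept the rate $O(1/n)$. They require a Lipschitz gradient $c'$ and a bound $\|f\|\le M_2\|c'\|$ on the boundary of $C$, which bounds the Lagrange multipliers.

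Later fast rates also rely on smoothness. Assuming that multipliers exist, Boob, Deng and Khalafi [7] need $O(1/\varepsilon)$ iterations for smooth constraints and $O(1/\varepsilon^2)$ for nonsmooth ones. Zhang, He and Muehlebach [8] obtain $O(1/\varepsilon^2)$ without multipliers, for smooth constraints and bounded operators. Wu, Luo and Ouyang [9] separate the two oracles: for smooth constraints satisfying Slater's condition, they use $O(1/\varepsilon)$ operator values and $O(1/\sqrt\varepsilon)$ constraint gradients. For convex minimization, unknown smooth pieces are exploited in [10, 11], with bounds at least linear in the number of pieces, and low-dimensional gradient structure is exploited in [12].

This paper asks what it costs to give up the projection when $c$ need not be smooth. Fix a ball $X=\{x:\|x-x_0\|\le D\}$ that meets $C$. As in [7–9], call $z$ an *$(\varepsilon,\delta)$-solution* if

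$$\sup_{u\in C\cap X}\langle f(u),z-u\rangle\le\varepsilon,\qquad c(z)\le\delta.\tag{1.3}$$

The first quantity is the gap used in [1].

We describe $c$ by a nonincreasing sequence $(w_r)$ and a concave modulus $\mu$. At every $v\in X$ and for every $r\ge1$, we ask that

$$c(v+h)\le c(v)+\big(w_r+\mu(\|h\|)\big)\|h\|\tag{1.4}$$

for all $h$ with $\|h\|\le D$ in some subspace of codimension at most $r$. The subspace is unknown and may depend on $v$. Smooth functions satisfy (1.4) with $w_r=0$, and every $G$-Lipschitz function satisfies it with $w_r=G$. Put

$$\Delta(n)=\frac D{\sqrt n}\min_{1\le r\le n}\Big[w_r+\mu\Big(\frac{rD}{n^{3/2}}\Big)\Big],\qquad n_\delta=\min\{n\ge1:\Delta(n)\le\delta\}.\tag{1.5}$$

We prove that an $(\varepsilon,\delta)$-solution can be found with

$$O(LD^2/\varepsilon)\ \text{ evaluations of } f\qquad\text{and}\qquad O(\Lambda^2n_\delta)\ \text{ queries to } c,$$

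where $\Lambda$ is a logarithm of the data. For deterministic methods in infinite dimensions, the first order is necessary already when $c=0$, and order $n_\delta$ is necessary already when $f=0$. In this worst-case sense, all the projections in (1.2) together cost about as many half-spaces as one feasibility problem. Some cases follow, each with the same operator count.

| Constraint | Queries to $c$ |
|---|---|
| any $G$-Lipschitz $c$ | $O(G^2D^2/\delta^2)$ |
| the same, with $\dim H=k$ | $O(k\ln(16GD/\delta))$ |
| maximum of $k$ unknown convex functions with $M$-Lipschitz gradients | $O\big(\Lambda(k+\sqrt{kMD^2/\delta})\big)$ |
| $\max_{t\in[0,1]}\phi_t$, with $\phi_t$ convex and $\phi_t'(x)$ Lipschitz in $(t,x)$ | $O(\Lambda^2\delta^{-4/5})$ for fixed data |

The method draws on several earlier ideas. Its barrier is a regularized form of the method of inscribed ellipsoids [13], and a similar convex program defines Gaussian margin machines [14]. The potential is of dual averaging type [15] and yields an accuracy certificate in the spirit of [16]. Separating oracle counts is the theme of sliding [17]. Querying at a convex combination with an averaged point is the usual acceleration device [18], and Lin and Zhang [11] also hold that point fixed during several cuts. Inequality (1.4) is related to the $\mathcal{VU}$-decomposition [19] and to Milman's asymptotic modulus of smoothness [20]. The lower bounds adapt the constructions of [21–23].

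Section 2 develops the barrier, and Section 3 states the algorithm. Section 4 proves the convergence theorem. Section 5 derives the rates and the lower bounds. Sections 6 and 7 discuss the results.

## 2 Preliminaries

For a nonempty closed convex set $Z$ and $p\in H$, we have

$$\langle P_Z(p)-p,\;u-P_Z(p)\rangle\ge0,\qquad\forall u\in Z.\tag{2.1}$$

For a self-adjoint positive definite operator $\Sigma$ on a finite-dimensional space, put

$$\Theta(\Sigma)=\operatorname{tr}(\Sigma-I)-\ln\det\Sigma\ \ge0.$$

**Definition 2.1** Fix $\sigma>0$. Let $K$ be a finite list of inequalities $\langle g,x\rangle\le b$ with $g\ne0$, and let $W$ be a finite-dimensional subspace containing their normals. Define

$$\omega_K(x)=\inf\Big\{\Theta(\Sigma):\ \Sigma\succ0\text{ on }W,\ \ \langle g,x\rangle+\sigma\langle\Sigma g,g\rangle^{1/2}\le b\ \ \forall(g,b)\in K\Big\}.$$

Thus $\omega_K(x)$ measures how much the ball of radius $\sigma$ about $x$ must be deformed to fit into the polyhedron.

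The value does not depend on $W$. Indeed, extending $\Sigma$ by the identity preserves $\Theta$. Compressing $\Sigma$ to a diagonal block does not increase $\Theta$, by Fischer's inequality $\det\Sigma\le\det\Sigma_{11}\det\Sigma_{22}$.

**Lemma 2.2** (i) *The function $\omega_K$ is nonnegative, convex and lower semicontinuous, and $\omega_\emptyset=0$. It is finite exactly where all inequalities of $K$ hold strictly, and there the infimum is attained.*

(ii) *Let $U$ be a closed subspace of codimension at most $k$, and let $0<\vartheta\le1$. If*

$$\langle g,u\rangle+\sigma\|P_Ug\|+\sigma\vartheta\|g\|\le b,\qquad\forall(g,b)\in K,$$

*then $\omega_K(u)\le2k\ln(1/\vartheta)$.*

*Proof* (i) In the variable $S=\Sigma^{1/2}$, the constraints $\langle g,x\rangle+\sigma\|Sg\|\le b$ are jointly convex in $(x,S)$. The objective $\operatorname{tr}(S^2-I)-2\ln\det S$ is convex too, so $\omega_K$ is convex. The sublevel sets of $\Theta$ are compact subsets of the positive definite cone, which gives attainment and lower semicontinuity. Strict feasibility of $x$ is clearly necessary for finiteness. It is sufficient because a small multiple of $I$ is then admissible.

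(ii) Choose $W\supset U^\perp$ and take the restriction of $P_U+\vartheta^2P_{U^\perp}$ to $W$. □

The next lemma shows that a cut through any near-minimizer raises a regularized potential by a fixed amount, in every dimension.

**Lemma 2.3** *Let $\ell$ be a continuous affine function. Put $\gamma=\sigma^2/15$ and*

$$\Psi(x)=\tfrac12\|x-x_0\|^2+\ell(x)+\sigma^2\omega_K(x).$$

*Suppose that $V=\min_X\Psi$ is finite and that $y\in X$ satisfies $\Psi(y)\le V+\gamma$. Let $K'$ be $K$ together with an inequality $\langle g',x-y\rangle\le0$, where $g'\ne0$, and let $\Psi'$ be the corresponding function. Then $\Psi'\ge V+\gamma$ on $X$.*

*Proof* By scaling we may take $\sigma=1$. Let $z\in X$ satisfy $\omega_{K'}(z)<\infty$. Work in a space $W$ containing all the normals and $y-z$. Let $\Sigma$ and $\Sigma'$ attain $\omega_K(y)$ and $\omega_{K'}(z)$, and put

$$S=\Sigma^{1/2},\quad T=(S^{-1}\Sigma'S^{-1})^{1/2},\quad R=\tfrac12S(I+T),\quad E=(I+T)^{-1}(I-T).$$

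Then $E$ is self-adjoint, $\chi:=\|E\|<1$, and

$$\Sigma=R(I+E)^2R^*,\qquad\Sigma'=R(I-E)^2R^*.$$

With $e=\frac12R^{-1}(y-z)$, define

$$\Sigma''=R\big(I-\tfrac12E^2+\tfrac13e\otimes e\big)R^*\succ0.$$

We first show that $\Sigma''$ is admissible for $K$ at $(y+z)/2$. For $(g,b)\in K$ put

$$\zeta=R^*g,\quad\rho=b-\Big\langle g,\frac{y+z}2\Big\rangle,\quad s=\langle\zeta,e\rangle,\quad s'=\frac{\|(I+E)\zeta\|-\|(I-E)\zeta\|}2.$$

Admissibility at $y$ and at $z$ reads $\rho-s\ge\|(I+E)\zeta\|$ and $\rho+s\ge\|(I-E)\zeta\|$. The mean of these two norms is at least $\|\zeta\|$, so $\rho\ge\|\zeta\|+|s+s'|$. Moreover, $|s'|\le\|E\zeta\|$ and

$$(s+s')^2-\tfrac13s^2+\tfrac12s'^2=\tfrac23\big(s+\tfrac32s'\big)^2\ge0.$$

Hence $\rho^2\ge\|\zeta\|^2-\frac12\|E\zeta\|^2+\frac13s^2=\langle\Sigma''g,g\rangle$, as required.

Next we estimate $\Theta(\Sigma'')$. With $\zeta'=R^*g'\neq0$, admissibility of $\Sigma'$ for the new inequality gives $2\langle\zeta',e\rangle\ge\|(I-E)\zeta'\|$. Therefore $\|e\|\ge(1-\chi)/2$. Since $I-\frac12E^2\preceq I$, the rank-one determinant formula yields

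$$\frac{\det\Sigma''}{\sqrt{\det\Sigma\,\det\Sigma'}}\ge\frac{\det(I-\frac12E^2)}{\det(I-E^2)}\Big(1+\frac{\|e\|^2}3\Big)\ge1+\frac{\chi^2}2+\frac{(1-\chi)^2}{12}\ge\frac{15}{14}.$$

Since $RR^*\preceq\frac12(\Sigma+\Sigma')$, we also have

$$\operatorname{tr}\Sigma''\le\tfrac12\operatorname{tr}(\Sigma+\Sigma')+\tfrac1{12}\|y-z\|^2.$$

As $\ln\frac{15}{14}\ge\frac1{15}=\gamma$, it follows that

$$\omega_K\Big(\frac{y+z}2\Big)\le\frac{\omega_K(y)+\omega_{K'}(z)}2+\frac{\|y-z\|^2}{12}-\gamma.$$

At the midpoint, the quadratic term of $\Psi$ lies $\frac18\|y-z\|^2$ below its mean at $y$ and $z$. Consequently,

$$V\le\Psi\Big(\frac{y+z}2\Big)\le\frac{V+\gamma+\Psi'(z)}2-\gamma,$$

that is, $\Psi'(z)\ge V+\gamma$. □

## 3 The amortized half-space method

Let $C=\{x\in H:c(x)\le0\}$. The following three conditions are in force from now on.

**Condition 3.1** The ball $X=\{x:\|x-x_0\|\le D\}$, where $D>0$, meets $C$.

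**Condition 3.2** The mapping $f:H\to H$ is monotone and $L$-Lipschitz, where $L>0$.

**Condition 3.3** The function $c:H\to\mathbb R$ is convex and has the following properties.

(i) It is $G$-Lipschitz on $\{x:\|x-x_0\|\le2D\}$, where $G>0$.

(ii) There are numbers $G\ge w_1\ge w_2\ge\dots\ge0$ and a nondecreasing concave function $\mu:[0,\infty)\to[0,G]$ with the following property. For every $v\in X$ and every integer $r\ge1$, there is a closed subspace $U$ of codimension at most $r$ such that (1.4) holds for all $h\in U$ with $\|h\|\le D$.

A *query* at $x$ returns $c(x)$ and an arbitrary subgradient at $x$. For $x\in X$, this subgradient has norm at most $G$.

Part (ii) excludes no function, since $w_r=G$ and $\mu=0$ are always admissible. Better choices are listed below. Truncation at $G$, which is justified by (i), is understood.

- If $\|c'(x)-c'(y)\|\le\mu(\|x-y\|)$, take $U=c'(v)^\perp$ and $w_r=0$. This includes the constraints of [1].
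- Let $c=\phi\circ\Phi$, where $\Phi:H\to\mathbb R^k$ has an $M$-Lipschitz derivative and $\phi$ is $1$-Lipschitz, for some norm on $\mathbb R^k$. Taking $U=\ker\Phi'(v)$ gives $\mu(s)=Ms/2$ and $w_r=0$ for $r\ge k$. This covers maxima of $k$ smooth functions.
- Let $c=\max_{t\in[0,1]}\phi_t$, where $\phi_t'(x)$ is $M$-Lipschitz in $x$ and $B$-Lipschitz in $t$. Take $U$ orthogonal to $\phi_t'(v)$ for $t=1/r,2/r,\dots,1$. This gives $\mu(s)=Ms/2$ and $w_r=B/r$.

The parameters of the method are $\delta\in(0,GD]$, $\alpha\in(0,1]$, and two integers $m,N\in\{1,2,4,\dots\}$. Put

$$F=\|f(x_0)\|+LD,\quad\beta=\frac1L,\quad\sigma=\frac D{\sqrt N},\quad\gamma=\frac{\sigma^2}{15},\quad a=\frac{\delta L}{8FG}.$$

Then $\|f\|\le F$ on $X$.

The method builds a piecewise constant path $y(\cdot)$ in $X$. One unit of time stands for one projection in (1.2). The path determines

$$p_j=x_j-\beta f(x_j),\qquad y_j=\int_j^{j+1}y(s)\,ds,\qquad x_{j+1}=y_j-\beta\big(f(y_j)-f(x_j)\big).\tag{3.1}$$

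Together with the current list $K$ of cuts, it also determines

$$z(t)=\frac{ax_0+\int_0^ty(s)\,ds}{a+t},\qquad\ell_t(u)=\int_0^t\big\langle y(s)-p_{\lfloor s\rfloor},\,u-y(s)\big\rangle\,ds,$$

$$\Psi_t(u)=\tfrac12\|u-x_0\|^2+\ell_t(u)+\sigma^2\omega_K(u).$$

For $\alpha<1$, the *anchor times* are those numbers $t_i=a\big((1-\alpha)^{-i}-1\big)$, $i\ge0$, that are smaller than $m$. For $\alpha=1$, the only anchor time is $t_0=0$. Their number $J$ satisfies

$$J\le1+\alpha^{-1}\ln(1+m/a),\qquad J=1\ \text{ if }\alpha=1.\tag{3.2}$$

The *checkpoints* are the positive anchor times and the multiples of $m/N$ in $(0,m]$. Finally, put $b_0=\delta/2+GD$ and $b_{i+1}=(1-\alpha)b_i+\alpha\delta/2$. At each anchor time we then have $b_i=\delta/2+aGD/(a+t_i)$.

**Algorithm 3.4** (The amortized half-space method)

*Step 1.* Set $\tau=0$, $K=\emptyset$ and $\widehat C=X$.

*Step 2.* Compute $V=\min_X\Psi_\tau$. If $\tau=m$ or $V\ge4D^2$, stop and return $z=z(\tau)$. Otherwise put

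$$Z=\{u\in X:\Psi_\tau(u)\le V+\gamma\}.$$

*Step 3 (trial).* Extend the path tentatively by $y(t)=P_Z(p_{\lfloor t\rfloor})$. End the trial at the first time $\tau'>\tau$ that is a checkpoint or satisfies $\min_X\Psi_{\tau'}=V+\gamma$. Let $\bar y$ be the mean of $y(\cdot)$ on $[\tau,\tau')$.

*Step 4 (query).* Let $t_i$ be the last anchor time with $t_i\le\tau$. Query $c$ at

$$q=(1-\alpha)z(t_i)+\alpha\bar y,$$

and let $g$ be the subgradient returned.

- If $c(q)\le b_{i+1}$, accept the trial: set $\tau:=\tau'$.
- Otherwise reject it and discard the extension. Add the cut $\langle g,x-\bar y\rangle\le0$ to $K$, and intersect $\widehat C$ with $\{x:c(q)+\langle g,x-q\rangle\le0\}$.

Return to Step 2.

The point $p_j$ is computed only when a trial is about to continue beyond time $j$. It is kept as long as the path on $[0,j)$ is kept. The set $\widehat C$ contains $C\cap X$ and is used only to certify the output.

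Let $W$ be the span of the vectors returned by the two oracles so far. Orthogonal projection onto $x_0+W$ maps $X$ into itself and does not increase $\Psi_t$. Hence the minimizations and projections above are finite-dimensional convex programs, and they need no oracle calls.

## 4 Convergence theorem of the algorithm

We first control feasibility and check that the steps are well defined.

**Lemma 4.1** *Throughout the run,*

$$c(z(\tau))\le\frac\delta2+\frac{aGD}{a+\tau}.\tag{4.1}$$

*Moreover, every cut in $K$ holds strictly on $\widehat C$.*

*Proof* Conditions 3.1 and 3.3 give $c(x_0)\le GD$, so (4.1) holds at $\tau=0$. Suppose that $c(z(t_i))\le b_i$, and let $\tau>t_i$ be reached by accepted trials with anchor $t_i$. Put

$$A_i(x)=(1-\alpha)z(t_i)+\alpha x,$$

and let $\hat y$ be the mean of the path on $[t_i,\tau)$. The point $A_i(\hat y)$ is a convex combination of accepted query points, so $c(A_i(\hat y))\le b_{i+1}$.

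No trial crosses an anchor time, so $\rho:=(\tau-t_i)/(a+\tau)\le\alpha$. Also,

$$z(\tau)=(1-\rho)z(t_i)+\rho\hat y=\Big(1-\frac\rho\alpha\Big)z(t_i)+\frac\rho\alpha A_i(\hat y).$$

Convexity gives $c(z(\tau))-\delta/2\le(1-\rho)(b_i-\delta/2)=aGD/(a+\tau)$. Thus (4.1) follows by induction.

Now consider a rejected trial with anchor $t_i$. Its linearization $\lambda(x)=c(q)+\langle g,x-q\rangle$ satisfies $\lambda\le c$. Since $q=A_i(\bar y)$ and $c(q)>b_{i+1}$,

$$\alpha\langle g,x-\bar y\rangle=\lambda(A_i(x))-c(q)<\lambda(A_i(x))-(1-\alpha)b_i-\frac{\alpha\delta}2,\qquad\forall x\in H.\tag{4.2}$$

For $u\in\widehat C$ we have $\lambda(u)\le0$, and hence

$$\lambda(A_i(u))\le(1-\alpha)b_i.\tag{4.3}$$

Therefore $\langle g,u-\bar y\rangle<-\delta/2$. □

Since $\widehat C\ne\emptyset$, every cut has a nonzero normal, and $\Psi_t$ is finite somewhere on $X$. Being strongly convex and lower semicontinuous, it has a unique minimizer $u_t$ on $X$.

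During a trial only the affine part of $\Psi_t$ changes, and it changes continuously. So $u_t$ and $\min_X\Psi_t$ are continuous in $t$. In particular, $\tau'$ exists and $\tau'>\tau$.

**Lemma 4.2** *The value $V$ starts at $0$ and never decreases. The algorithm stops after at most $61N+J$ queries to $c$ and $122m$ evaluations of $f$.*

*Proof* Initially $\Psi_0=\frac12\|\cdot-x_0\|^2$, so $V=0$. Since $Z$ is convex, $\bar y\in Z$. By Lemma 2.3, each rejected trial raises $V$ by at least $\gamma$.

During any trial, (2.1) gives $\Psi_t\ge\Psi_\tau$ on $Z$. The function

$$t\mapsto\Psi_\tau(u_t)=\min_X\Psi_t-(\ell_t-\ell_\tau)(u_t)$$

is continuous and equals $V$ at $t=\tau$. Suppose that it equals $V+\gamma$ at some $t<\tau'$. Then $u_t\in Z$, so $\min_X\Psi_t\ge V+\gamma$, contrary to the choice of $\tau'$. Hence $u_{\tau'}\in Z$, and

$$\min_X\Psi_{\tau'}\ge\Psi_\tau(u_{\tau'})\ge V.$$

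Thus an accepted trial does not lower $V$, and it either raises $V$ by $\gamma$ or reaches a new checkpoint.

Because $4D^2=60N\gamma$, at most $60N$ trials raise $V$ by $\gamma$ or more. There are at most $N+J$ checkpoints. Each trial makes one query, which proves the first count.

The point $p_0$ costs one evaluation of $f$, and each later $p_j$ costs two. The points that are never discarded therefore cost at most $2m$. A point $p_j$ is discarded only if $j$ lies strictly inside a rejected trial.

If $m\le N$, this never happens, since every integer in $(0,m]$ is a checkpoint. If $m>N$, every trial lies in an interval of length $m/N$ with integer endpoints. The rejected trials then waste at most $60N\cdot2m/N=120m$ evaluations. □

The next lemma is the only place where Condition 3.3(ii) enters the upper bound.

**Lemma 4.3** *Suppose that, for some integer $r\ge1$,*

$$\sigma\big(w_r+\mu(2\alpha\sigma)\big)\le\frac\delta{16},\qquad N\ge2rJ\ln\frac{16GD}\delta.\tag{4.4}$$

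*If $u\in\widehat C$, $u'\in X$ and $c(u')\le3\delta/4$, then $\sigma^2\omega_K\big(\frac{u+u'}2\big)\le D^2$.*

*Proof* Put $\bar u=(u+u')/2$. For each anchor $t_i$ that was used, let $U_i$ be the subspace given by Condition 3.3(ii) at $v_i=A_i(u')\in X$.

Take a rejected trial with this anchor, and let $h\in U_i$ satisfy $\|h\|\le\sigma$. By (4.4), $N\ge4$, so $\|2\alpha h\|\le D$. Using (1.4), convexity and (4.4), we get

$$\lambda(v_i+2\alpha h)\le c(v_i+2\alpha h)\le(1-\alpha)b_i+\frac{3\alpha\delta}4+\frac{\alpha\delta}8.$$

The point $A_i(\bar u+h)$ is the midpoint of $A_i(u)$ and $v_i+2\alpha h$. Averaging the last inequality with (4.3) and inserting the result in (4.2) gives

$$\langle g,\bar u+h-\bar y\rangle\le-\frac\delta{16}.$$

Let $U=\bigcap_iU_i$, which has codimension at most $rJ$, and let $\vartheta=\delta/(16GD)$. Maximize over $h\in U$ with $\|h\|\le\sigma$. Since $\sigma\vartheta\|g\|\le\delta/16$, every cut satisfies

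$$\langle g,\bar u\rangle+\sigma\|P_Ug\|+\sigma\vartheta\|g\|\le\langle g,\bar y\rangle.$$

Lemma 2.2(ii) now gives $\omega_K(\bar u)\le2rJ\ln(1/\vartheta)\le N=D^2/\sigma^2$. □

The operator is handled by Tseng's inequality, which does not depend on how the path was chosen.

**Lemma 4.4** *For all $u\in X$,*

$$\beta(a+\tau)\langle f(u),z(\tau)-u\rangle\le D^2-\ell_\tau(u).\tag{4.5}$$

*Proof* For integers $0\le j<\tau$, put $s_j=\min\{1,\tau-j\}$ and let $y_j$ be the mean of the path on $[j,j+s_j)$. This agrees with (3.1) except possibly for the last index. Define

$$e_j=x_j-y_j+\beta\big(f(y_j)-f(x_j)\big).$$

Then $\beta f(y_j)=e_j+y_j-p_j$, and $x_{j+1}=x_j-e_j$ whenever $s_j=1$.

Since $\beta L=1$, we have $\|e_j-(x_j-y_j)\|\le\|x_j-y_j\|$. Equivalently, $\|e_j\|^2\le2\langle e_j,x_j-y_j\rangle$. As $s_j\le1$, it follows that

$$\|x_j-s_je_j-u\|^2\le\|x_j-u\|^2-2s_j\langle e_j,y_j-u\rangle.$$

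Summation gives $\sum_js_j\langle e_j,y_j-u\rangle\le D^2/2$.

The function $y\mapsto\langle y-p_j,y-u\rangle$ is convex, so Jensen's inequality gives

$$\sum_js_j\langle y_j-p_j,y_j-u\rangle\le-\ell_\tau(u).$$

Adding these two bounds and using the monotonicity of $f$, we obtain

$$\beta\sum_js_j\langle f(u),y_j-u\rangle\le\frac{D^2}2-\ell_\tau(u).$$

It remains to add $\beta a\langle f(u),x_0-u\rangle\le\beta aFD\le D^2/8$. □

**Theorem 4.5** *Let Conditions 3.1–3.3 hold. For any choice of its parameters, Algorithm 3.4 stops within the counts of Lemma 4.2, and its output satisfies*

$$\sup_{u\in C\cap X}\langle f(u),z-u\rangle\le\mathcal E:=\frac L{a+\tau}\max_{u\in\widehat C}\big(D^2-\ell_\tau(u)\big).$$

*The number $\mathcal E$ can be computed without oracle calls. If (4.4) holds for some $r$, then*

$$c(z)\le\delta,\qquad\mathcal E\le\frac{5LD^2}m.$$

*Proof* The first assertion follows from Lemmas 4.2 and 4.4 and the inclusion $C\cap X\subset\widehat C$. Assume (4.4). We claim that $a+\tau\ge LD/(2F)$ at termination.

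*Case 1: $\tau=m$.* The claim holds because $F\ge LD$.

*Case 2: $V\ge4D^2$.* Take $u\in C\cap X$. Lemma 4.3 with $u'=u$ gives

$$4D^2\le\Psi_\tau(u)\le\tfrac32D^2+\ell_\tau(u).$$

So the right side of (4.5) is at most $-D^2$. Its left side is at least $-2\beta(a+\tau)FD$, and the claim follows.

By the claim and (4.1), $c(z)\le\delta/2+\delta/4$. We may therefore apply Lemma 4.3 again, now with $u'=z$ and any $u\in\widehat C$. Also, (4.5) at the point $z$ gives $\ell_\tau(z)\le D^2$. Hence

$$V\le\Psi_\tau\Big(\frac{u+z}2\Big)\le\frac{D^2}2+\frac{\ell_\tau(u)+D^2}2+D^2,$$

that is, $D^2-\ell_\tau(u)\le5D^2-2V$.

In Case 2 this gives $\mathcal E<0$. In Case 1 it gives $\mathcal E\le5LD^2/m$, since $V\ge0$. □

## 5 Convergence rate of the method and its optimality

In this section $0<\varepsilon\le LD^2$, $0<\delta\le GD$, and

$$\Lambda=\ln\frac{16FGD^2}{\varepsilon\delta}\ \ge\ \ln\frac{16GD}\delta\ \ge\ \ln16.$$

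The number $n_\delta$ in (1.5) is finite, because $\Delta(n)\le2GD/\sqrt n$.

**Theorem 5.1** *Under Conditions 3.1–3.3, the parameters of Algorithm 3.4 can be chosen so that it returns an $(\varepsilon,\delta)$-solution after $O(LD^2/\varepsilon)$ evaluations of $f$ and $O(\Lambda^2n_\delta)$ queries to $c$. The implied constants are absolute.*

*Proof* Let $m$ be the least power of two with $m\ge5LD^2/\varepsilon$. Then $m/a\le5e^\Lambda$, and (3.2) gives

$$J\le3\Lambda/\alpha.\tag{5.1}$$

Put $n=n_\delta$, and let $r$ attain the minimum in $\Delta(n)$. Let $\alpha$ be the power of $1/2$ in $(r/(2n),r/n]$. Let $N$ be the least power of two with $N\ge36n\Lambda^2$.

Then $N\ge256n$, so $\sigma\le D/(16\sqrt n)$ and $2\alpha\sigma\le rD/n^{3/2}$. Hence

$$\sigma\big(w_r+\mu(2\alpha\sigma)\big)\le\frac{\Delta(n)}{16}\le\frac\delta{16},\qquad2rJ\Lambda\le12n\Lambda^2\le N.$$

Thus (4.4) holds, and in particular $J\le N$. Apply Theorem 4.5. □

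In several cases the logarithmic factor is smaller.

**Corollary 5.2** *With the same $O(LD^2/\varepsilon)$ evaluations of $f$, the following numbers of queries suffice:*

(a) *$O(G^2D^2/\delta^2)$, for every $c$ satisfying Condition 3.3(i);*

(b) *$O(k\ln(16GD/\delta))$, if $\dim H=k$;*

(c) *$O\big(\Lambda(k+\sqrt{kMD^2/\delta})\big)$, if $w_k=0$ and $\mu(s)\le Ms/2$ with $M>0$.*

*Proof* Keep $m$ as above. In each case we verify (4.4), rounding $N$ up to a power of two.

For (a), take $r=\alpha=1$, $w_1=G$, $\mu=0$ and $N\ge(16GD/\delta)^2$.

For (b), the subspace $U=\{0\}$ allows $w_k=0$ and $\mu=0$. Take $r=k$, $\alpha=1$ and $N\ge2k\ln(16GD/\delta)$.

For (c), take $r=k$ and $\alpha=\min\{1,N\delta/(16MD^2)\}$. The first part of (4.4) then holds. By (3.2) and (5.1), the second holds once $N\ge2k\Lambda$ and $N^2\ge96k\Lambda^2MD^2/\delta$. □

The certificate $\mathcal E$ makes it unnecessary to know the smoothness of $c$.

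**Corollary 5.3** *Put $N_*=\Lambda^2n_\delta$. Given $L$, $G$ and $X$, but not $(w_r)$ or $\mu$, one can find an $(\varepsilon,\delta)$-solution with $O(N_*\ln N_*)$ queries and $O(LD^2\varepsilon^{-1}\ln^2N_*)$ evaluations of $f$.*

*Proof* Keep $m$ as above. For $N=1,2,4,\dots$, run the algorithm with every $\alpha\in\{1,\frac12,\frac14,\dots,\frac1N\}$ for which $J\le N$. Stop at the first output with $c(z)\le\delta$ and $\mathcal E\le\varepsilon$.

By Theorem 4.5, this output is an $(\varepsilon,\delta)$-solution. The search ends at the latest at the pair $(N,\alpha)$ used in the proof of Theorem 5.1. Summing the counts of Lemma 4.2 gives the result. □

We turn to lower bounds. A method may know $X,L,G,(w_r)$ and $\mu$. It may call both oracles anywhere in $H$ and compute without restriction between calls.

**Theorem 5.4** *Let $H$ be infinite-dimensional, and fix data $X,L,G,(w_r),\mu$ as in Conditions 3.1–3.3. Suppose that a deterministic method returns an $(\varepsilon,\delta)$-solution of every problem with these data. Suppose that it uses at most $Q_c\ge1$ queries to $c$ and at most $Q_f$ evaluations of $f$. Then*

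$$Q_c\ge\frac{n_\delta}{32},\qquad Q_f\ge\frac{LD^2}{4\varepsilon}-2.$$

*The first bound holds already for $f=0$, and the second already for $c=0$.*

*Proof* We may take $x_0=0$.

*The constraint oracle.* Put $n=2Q_c$. We show that $\delta\ge\Delta(n)/4$. This suffices: $\sqrt n\,\Delta(n)$ is nonincreasing, so $\Delta(16n)\le\Delta(n)/4\le\delta$, and hence $n_\delta\le32Q_c$.

Assume $\Delta(n)>0$, and put

$$\eta=\frac D{n^{3/2}},\qquad\Gamma=\frac12\min_{1\le r\le n}\big[w_r+\mu(r\eta)\big]\in(0,G].$$

Let $k$ be the least $r\le n$ with $w_r<\Gamma$, or let $k=n$ if there is none. Then $w_r\ge\Gamma$ for $r<k$, and either $\mu(k\eta)\ge\Gamma$ or $k=n$. Put $S=\lfloor n/k\rfloor$ and $\rho=k\eta/2$, so that $Q_c<kS\le n$.

On $\mathbb R^S$ define

$$\psi(\xi)=\max\Big\{\sum_{s=1}^S\pi_s(\xi_s-s\rho)-\frac\rho2\|\pi\|^2:\ \pi\ge0,\ \sum_s\pi_s=1\Big\}.$$

This function is convex and $1$-Lipschitz. Its gradient is the maximizer $\pi(\xi)$ and is $1/\rho$-Lipschitz. Moreover,

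$$\xi_s=\xi_{s'}=0,\quad s<s'\quad\Longrightarrow\quad\pi_{s'}(\xi)=0.\tag{5.2}$$

Indeed, if $\pi_{s'}>0$, moving mass from $s'$ to $s$ increases the objective at a rate of at least $\rho(1-\pi_s+\pi_{s'})>0$.

For orthonormal vectors $e_{i,s}$, with $i\le k$ and $s\le S$, put

$$\psi_i(x)=\psi\big((\langle e_{i,s},x\rangle)_{s\le S}\big),\qquad c(x)=\Gamma\Big(\max_{i\le k}\psi_i(x)+\frac D{\sqrt n}+\rho\Big).$$

The point $-\frac D{\sqrt n}\sum_{i,s}e_{i,s}$ lies in $C\cap X$. The function $c$ is $\Gamma$-Lipschitz, which gives (1.4) for $r<k$.

For $r\ge k$, take $U$ orthogonal to the $k$ gradients $\psi_i'(v)$. For $h\in U$,

$$c(v+h)-c(v)\le\Gamma\|h\|\min\Big\{1,\frac{\|h\|}{k\eta}\Big\}.$$

If $\mu(k\eta)\ge\Gamma$, the right side is at most $\mu(\|h\|)\|h\|$, by concavity and monotonicity of $\mu$. If $k=n$, the functions $\psi_i$ are affine and the left side is zero. So Condition 3.3 holds.

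We fix the vectors while the method runs, in increasing order of $s$ for each $i$. Each new vector is chosen orthogonal to all vectors already fixed and to all queries so far, including the current one. At a query $x$, the coordinates along vectors not yet fixed therefore vanish. This determines all the values $\psi_i(x)$.

Return $c(x)$ and $\Gamma\psi_i'(x)$ for the least maximizing $i$. By (5.2), this gradient involves at most the first unfixed vector of the $i$th family, and we fix that vector now if there is one.

Since $Q_c<kS$, some vectors remain when the method returns $z$. Choose them orthogonal to $z$ as well. Then $\psi_i(z)\ge-S\rho-\rho/2$ for some $i$. Since $S\rho\le D/(2\sqrt n)$,

$$\delta\ge c(z)\ge\frac{\Gamma D}{2\sqrt n}=\frac{\Delta(n)}4.$$

*The operator oracle.* This bound is classical, and we include a short proof for the gap (1.3). Let $d\in\{Q_f+1,Q_f+2\}$ be even, let $e_1,\dots,e_d$ be orthonormal, and set $e_0=e_{d+1}=0$. Define $A$ by

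$$Ae_i=\frac L2(e_{i+1}-e_{i-1}),\qquad1\le i\le d,$$

and by $A=0$ on the orthogonal complement. Then $A$ is skew and $\|A\|\le L$. With $\varrho=D/\sqrt{2d}$, put

$$x^*=\varrho\sum_{i\text{ even}}e_i,\qquad o=\sum_{i\text{ odd}}e_i,\qquad f(x)=A(x-x^*)=Ax+\frac{L\varrho}2e_1.$$

Choose $e_j$ after the $j$th evaluation point is announced, orthogonal to all evaluation points so far and to $e_1,\dots,e_{j-1}$. The answer then involves only $e_1,\dots,e_j$. Choose the remaining vectors, which include $e_d$, orthogonal also to the output $z$.

We have $Ao=\frac L2e_d$, so $\langle o,f(z)\rangle=L\varrho/2$. For $u=x^*-\varrho o\in X$, skewness gives

$$\varepsilon\ge\langle f(u),z-u\rangle=\varrho\langle o,f(z)\rangle=\frac{LD^2}{4d}\ge\frac{LD^2}{4(Q_f+2)}.\qquad\square$$

We can now say how far the rate of [1] extends. Call the rate $O(1/n)$ *attainable* on a class if some deterministic method finds an $(LD^2/n,GD/n)$-solution with $O(n)$ calls to each oracle. The constant may depend on the class and on $F/(LD)$.

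**Corollary 5.5** *Let $H$ be infinite-dimensional, and consider the class with*

$$w_r=Gr^{-\kappa},\qquad\mu(s)=G\min\{1,(s/D)^\nu\},\qquad\kappa>0,\quad0<\nu\le1.$$

*The rate $O(1/n)$ is attainable if $1/\kappa+1/\nu<3$, and it is not attainable if $1/\kappa+1/\nu>3$. In the case of equality it is attainable up to a factor $\ln^2n$ in the number of queries.*

*Proof* The two terms in (1.5) balance at $r=n^{3\nu/(2\kappa+2\nu)}$. If this exceeds $n$, the choice $r=n$ is optimal up to a constant. Hence

$$\Delta(n)\asymp GDn^{-\theta},\qquad\theta=\frac12+\min\Big\{\kappa,\ \frac3{2(1/\kappa+1/\nu)}\Big\}.$$

Since $\nu\le1$, the exponent $\theta$ is greater than, equal to, or less than $1$ according as $1/\kappa+1/\nu$ is less than, equal to, or greater than $3$.

For $\varepsilon=LD^2/n$ and $\delta=GD/n$, we have $n_\delta\asymp n^{1/\theta}$ and $\Lambda=O(\ln n)$. Apply Theorems 5.1 and 5.4. □

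The same calculation with $\kappa=\nu=1$ gives $\theta=5/4$, which is the last row of the table in Section 1. With $w_r=0$ it gives $\theta=(1+3\nu)/2$. So a Hölder gradient of any exponent $\nu>1/3$ can replace the Lipschitz gradient of [1].

## 6 Results and discussion

In Theorem 5.1, the operator count does not depend on $c$, on $\delta$ or on the dimension. The constraint count depends on $f$ and $\varepsilon$ only through $\Lambda$, and in Corollary 5.2(a) and (b) it does not depend on them at all. No Lagrange multiplier has to exist.

If a point $\hat u\in X$ with $c(\hat u)=-\rho<0$ is known, the output can be made exactly feasible. The point $(\rho z+\delta\hat u)/(\rho+\delta)$ lies in $C\cap X$ by convexity, and its gap is at most $\varepsilon+2FD\delta/\rho$.

Even without such a point, every weak cluster point of the outputs as $\varepsilon,\delta\to0$ solves $\mathrm{VI}(C\cap X,f)$. This follows from (1.3), the weak lower semicontinuity of $c$, and Minty's lemma.

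The results have the following limitations:

- The auxiliary programs grow with the number of stored vectors and, unlike the steps of [1], have no closed form.
- The method uses $L$, $G$ and $D$, and we do not prove convergence of a whole sequence of iterates.
- The lower bounds are worst-case bounds for deterministic methods in infinite dimensions.
- The factor $\Lambda^2$ is not claimed to be sharp. For smooth constraints satisfying Slater's condition, the bound of [9] has no logarithm, although it depends on a multiplier.

## 7 Conclusion

For Lipschitz monotone variational inequalities on a level set within a ball, subgradient half-spaces can replace exact projections without changing the order of the number of operator evaluations. This holds whether or not the constraint is smooth. On each class given by Condition 3.3 in infinite dimensions, the number of half-spaces needed by deterministic methods is given by (1.5), up to a squared logarithm. To that precision it equals the number needed to find one approximately feasible point.
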